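# Two Linear Constraints Can Destabilize an Augmented Lagrangian Evolution Strategy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Atamna, Auger and Hansen reduced the linear convergence of an evolution strategy with an adaptive augmented Lagrangian to the stability of a normalized Markov chain. They observed this stability numerically on convex quadratic problems with linearly independent active constraints. We prove that it can fail on the sphere function with two such constraints.

We take their algorithm, with cumulative step-size adaptation without cumulation, in dimension $n\ge3$. We allow any fixed positive recombination weights, any multiplier damping $d_\gamma\ge1$, and any constants $k_1<2n$ and $k_2$ in the penalty rule. Suppose that the population is large enough, the penalty adaptation slow enough, and the angle between the constraints small enough, chosen in this order. Then the chain has no invariant probability measure. From every initial state, with positive probability, the penalty factors and the Lagrange factors diverge geometrically and, for $n\ge5$, the iterates stay away from the optimum. This probability tends to one as the initial penalty factors are scaled up. The thresholds are not explicit, and we do not show that they cover the default population size and penalty damping.

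**Keywords:** augmented Lagrangian, constrained optimization, evolution strategies, Markov chain, counterexample

## 1. INTRODUCTION

An evolution strategy (ES) can handle constraints by ranking candidate solutions with an augmented Lagrangian whose parameters are adapted at every iteration. Arnold and Porter [1] designed such an adaptation for one constraint. Atamna, Auger and Hansen [3] extended it to several constraints by giving each its own penalty factor. For active linear constraints with independent normals, they proved that the primal error, the dual error and the step-size share one geometric rate, *provided* a certain Markov chain is stable. They caution that stability may depend on the damping factors, especially in high dimension and with many constraints.

One may hope to remove this proviso, at least for few constraints and a well-conditioned objective, by taking a large population and a strongly damped penalty update. We show that no such choice works for all constraint geometries. Our example is the sphere with two nearly parallel constraints. It has a unique optimum, independent normals and strictly positive multipliers. Under Assumption 1 below, for every large enough population and every slow enough penalty adaptation, the algorithm fails on it with positive probability once the angle is small (Theorem 1).

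The cause is a test in the penalty rule that raises a penalty factor when the constraint value changes slowly, in order to speed up the approach to the boundary. Two nearly parallel constraints form a narrow valley. The width of the valley limits the step-size, so both constraint values change slowly and both factors are raised. But raising both leaves the shape of the valley unchanged, and the test fires again. The algorithm does escape from this trap from time to time. The main work is to show that it returns much faster than it escapes.

Section 2 reviews earlier work and Section 3 recalls the Markov chain approach. Sections 4 and 5 define the problem and the algorithm. Section 6 contains the results, which Section 7 discusses. The longer proofs are in the appendix.

### Notations

The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. A prime marks the value of a variable after one iteration. In one-step statements, $E$ and $\Pr$ are conditional on the current state. We write $E_t$ for the expectation given the first $t$ iterations.

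Positive constants $c,C$ may change from line to line and may depend on the parameters fixed in Assumption 1. Unless stated otherwise, they depend neither on the state nor on the angle parameter $\theta$. Subscripts indicate further dependence.

## 2. AUGMENTED LAGRANGIAN METHODS

For an objective $f$ and constraints $g_i\le0$, the augmented Lagrangian analyzed in [3] is

$$h(x,\gamma,\omega)=f(x)+\sum_i\Big(\gamma^ig_i(x)+\frac{\omega^i}2g_i(x)^2\Big),\tag1$$

with Lagrange factors $\gamma^i$ and penalty factors $\omega^i>0$. It is classical that large penalty factors make $h$ ill-conditioned, and that a main purpose of the Lagrange factors is to avoid them [10].

The one-constraint algorithm of [1] was analyzed under a stability assumption in [2]. The closest work to ours is [3], together with the study of invariance in [4]. Dufossé and Hansen [7] tested a variant with covariance matrix adaptation on up to 28 constraints, revised its parameters, and reported failure cases experimentally. We know of no published proof that the chain of [3] is unstable on a strictly convex quadratic problem.

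## 3. MARKOV CHAIN ANALYSIS AND LONG-RUN AVERAGES

Let $X_t$ be the current solution and $\sigma_t$ the step-size. For a convex quadratic $f$ and independent active linear constraints,

$$\Phi_t=\Big(\frac{X_t-x_{\rm opt}}{\sigma_t},\ \frac{\gamma_t-\gamma_{\rm opt}}{\sigma_t},\ \omega_t\Big)$$

is a homogeneous Markov chain [3, Corollary 1]. If it is positive Harris recurrent and three logarithmic moments are finite, then $\frac1t\ln\|X_t-x_{\rm opt}\|$, $\frac1t\ln\|\gamma_t-\gamma_{\rm opt}\|$ and $\frac1t\ln\sigma_t$ converge almost surely to the same constant [3, Theorem 3]. The method comes from unconstrained optimization [5], where stability has since been proved for strategies with recombination [11].

We use drift inequalities in the manner of [9], but only to bound time averages. A property holds *eventually* if the probability that it holds for all $t\ge t_0$ tends to one as $t_0\to\infty$, uniformly over compact sets of initial states. We write $\langle Z_t\rangle\le c$ if, for every $\eta>0$, eventually $\frac1t\sum_{s<t}Z_s\le c+\eta$. For events we write $\operatorname{fr}(A_t)$ in place of $\langle\mathbf 1_{A_t}\rangle$.

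**Lemma 1.** *Let $j\ge1$ and let $(Z_t)$ be adapted. Suppose that $Z_{t+j}-E_tZ_{t+j}$ has second moments bounded uniformly in $t$ and over compact sets of initial states. Then $\langle Z_{t+j}-E_tZ_{t+j}\rangle\le0$. If moreover $Z_t\ge0$, the variables $Z_0,\dots,Z_{j-1}$ are bounded over such sets, and $E_tZ_{t+j}\le Z_t-B_t$, then $\langle B_t\rangle\le0$.*

*Proof.* Along each residue class modulo $j$ the terms are martingale differences. By Doob's inequality on dyadic blocks, their sum exceeds $\eta t$ for some $t\ge t_0$ with probability $O(1/t_0)$. The second claim follows by telescoping. ∎

## 4. OPTIMIZATION PROBLEM

For $0<\theta<1$ we use the constraints

$$g_1(x)=x_1+\theta x_2\le0,\qquad g_2(x)=x_1-\theta x_2\le0.\tag2$$

The main example is the sphere $f(x)=\frac12\|x-2e_1\|^2$. Its constrained optimum is $x_{\rm opt}=0$. Both constraints are active there, their normals are independent, and $\gamma_{\rm opt}=(1,1)$. Up to a translation, this problem falls under [3, Corollary 1].

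Our results hold more generally for every measurable $f$ with

$$\sup_x|f(x)|/(1+\|x\|^2)<\infty.\tag3$$

## 5. ALGORITHM

We study Algorithm 1 of [3] with the step-size rule of [3, Section 8.1]. Its state is $(X,\sigma,\gamma,\omega)$. An iteration draws independent standard normal vectors $U^1,\dots,U^\lambda$ and sorts them by increasing $h(X+\sigma U^j,\gamma,\omega)$. With $S=\sum_{i=1}^\mu w_iU^{i:\lambda}$, it sets

$$X'=X+\sigma S,\qquad\sigma'=\sigma G(S),\qquad\gamma'^i=\gamma^i+\frac{\omega^i}{d_\gamma}g_i(X'),$$

where

$$G(S)=\exp\Big(\frac1{d_\sigma}\Big(\frac{\|S\|}{s_0}-1\Big)\Big),\qquad s_0=\|w\|\,E\|\mathcal N(0,I_n)\|.$$

The factor $\omega^i$ is multiplied by $e^\rho$ if at least one of the following tests holds, and by $e^{-4\rho}$ otherwise:

- (a) $\ \omega^ig_i(X')^2<k_1|h(X',\gamma,\omega)-h(X,\gamma,\omega)|/n$;
- (b) $\ k_2|g_i(X')-g_i(X)|<|g_i(X)|$.

In the notation of [3], $\rho=\ln\chi/(4d_\omega)$. A small $\rho$ therefore means a large penalty damping $d_\omega$.

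**Assumption 1.** We fix $n\ge3$, positive weights $w_1,\dots,w_\mu$ with sum one, and constants $d_\sigma>0$, $d=d_\gamma\ge1$, $0<k_1<2n$ and $k_2>0$.

This includes the values $k_1=3$, $k_2=5$ and $d_\gamma=5$ of [3]. We abbreviate $G=G(S)$ and $M=\max_j\|U^j\|$. We often use that $G\ge e^{-1/d_\sigma}$, and that any positive power of $\|S\|$ is bounded by a constant times any positive power of $G$.

**Lemma 2.** *The following hold in every state.*

1. *Let $v$ range over a bounded set and let $\delta>0$. With probability bounded below, all samples, and hence $S$, lie within $\delta$ of $v$.*
2. *Let $P$ be a polynomial of degree two whose second derivative along some unit vector has modulus at least $m>0$. Then $\Pr(|P(S)|\le xm)\le C_\lambda\sqrt x$. The same holds with a single sample in place of $S$.*
3. *We have $\|S\|\le M$, and $Ee^{cM}=\lambda^{o(1)}$ as $\lambda\to\infty$ for fixed $c$.*

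*Proof.* Part 1 holds because $S$ is a convex combination of samples. For part 2, $S$ is one of at most $\lambda!$ vectors with law $\mathcal N(0,\|w\|^2I_n)$, and $\{|P|\le xm\}$ meets each line in the given direction in a set of length at most $4\sqrt x$. For part 3, use $Ee^{cM}\le(\lambda Ee^{jc\|U^1\|})^{1/j}$ for every $j\ge1$. ∎

When we restrict attention to the event in part 1, we say that we *force* the step.

## 6. ANALYSIS

When the penalty factors are large, $f$ has little influence on the algorithm. We therefore first study the *reduced process*, which is the algorithm run with $f=0$. Propositions 1–4 concern this process.

### 6.1 Reduced Process

Write $X=(x_1,\dots,x_n)$, $W=\omega^1+\omega^2$, $\beta=(\omega^1-\omega^2)/W$ and $q=1-\beta^2$. Define

$$\xi=x_1+\beta\theta x_2,\qquad\nu=\frac{\gamma^1+\gamma^2}W,\qquad D=q\theta x_2,\qquad\zeta=\frac{\gamma^1-\gamma^2}W-\beta\nu.$$

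The pair $(\xi,\nu)$ describes the motion across the valley, and $(D,\zeta)$ the motion along it. We have $g_1(X)=\xi+D/(1+\beta)$ and $g_2(X)=\xi-D/(1-\beta)$.

Put $a=\xi+\nu$ and $b=\theta(D+\zeta)$, and write $\tilde v=v_1+\beta\theta v_2$ for $v\in\mathbb R^n$. Expanding (1) gives

$$\varphi(v):=\frac{h(X+\sigma v,\gamma,\omega)-h(X,\gamma,\omega)}{W\sigma^2}=\frac a\sigma\tilde v+\frac{\tilde v^2}2+\frac b\sigma v_2+\frac{q\theta^2v_2^2}2.\tag4$$

The updates of $X$ and $\gamma$ produce

$$\xi^+=\xi+\sigma\tilde S,\quad\nu^+=\nu+\frac{\xi^+}d,\quad D^+=D+q\theta\sigma S_2,\quad\zeta^+=\zeta+\frac{D^+}d.\tag5$$

The update of $\omega$ then gives

$$\xi'=\xi^++\frac{\beta'-\beta}qD^+,\quad\nu'=\frac W{W'}\nu^+,\quad D'=\frac{q'}qD^+,\quad\zeta'=\frac W{W'}\big(\zeta^+-(\beta'-\beta)\nu^+\big).\tag6$$

We always take $\rho\le1/30$. Since $\beta=\tanh(\frac12\ln(\omega^1/\omega^2))$ and $qW=4/(1/\omega^1+1/\omega^2)$,

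$$\Big|\ln\frac{W'}W\Big|\le4\rho,\quad\Big|\ln\frac{q'}q\Big|\le5\rho,\quad|\beta'-\beta|\le3\rho q,\quad q'W'\ge e^{-4\rho}qW.\tag7$$

Call a step *raising* if both penalty factors increase. Then $\beta'=\beta$ and $W'=e^\rho W$. In any other step, test (b) fails for some $i$. Since $|g_i(X)|\ge|D|/2-|\xi|$, it follows that

$$|D|+|D^+|\le C(|\xi|+\sigma|\tilde S|+\theta\sigma|S_2|)\quad\text{in every non-raising step.}\tag8$$

Let $G_0$ be distributed as $G$ evaluated at an $\mathcal N(0,\|w\|^2I_{n-1})$ vector. It is unbounded, has all moments, and satisfies $E\ln G_0<0$. Hence there is a unique $p_*>0$ with $EG_0^{p_*}=1$. Set

$$p=0.9\,p_*,\qquad z=|\nu|+\frac{|\xi|}{2d},\qquad R=\frac{|\xi|+|\nu|+\theta|D|+\theta|\zeta|}\sigma.$$

The first proposition says that the step-size and the transverse variables contract to the size of the slope $b$ along the valley.

**Proposition 1.** *There are $\alpha,c_0\in(0,1)$ and $\lambda_0$ with the following property. For $\lambda\ge\lambda_0$ and all sufficiently small $\rho$ and $\theta$, the function $V=\sigma^p+\lambda^{p/4}z^{p+\alpha}\sigma^{-\alpha}$ satisfies*

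$$EV'\le(1-c_0)V+C_\lambda|b|^p,\tag9$$

*and $E_tR_{t+2}\le R_t/2+C$.*

The proof is in Appendix A.2. From now on $\lambda\ge\lambda_0$ is fixed, and we drop it from the subscripts of constants. Note that $(\sigma+z)^p\le CV$.

*Remark 1.* The proof also applies to $\theta=0$, where the constraints coincide and $b=0$. In that case, if $p\rho<c_0$, (9) shows that $\sigma_t$, $g_1(X_t)$ and $\gamma^1_t+\gamma^2_t$ tend to zero geometrically. So the divergence below does not come from an unstable multiplier update for a single constraint.

### 6.2 Leaving and Entering the Trap

Let $u=V/|D|^p$, $\kappa=|\zeta|/|D|$ and $r=7p/4$. With a constant $C_1$ chosen in the proof, define

$$Q=\theta^{-p}u+\kappa^r(1+C_1u),\qquad F=\min(1,\theta^{3p/2}Q),$$

and set $F=1$ if $D=0$. The *trap* is the set $\{F<1\}$. When $Q$ is bounded, $\sigma+z=O(\theta|D|)$, so by (8) the next step is very likely to be raising.

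**Proposition 2.** *If $\rho$ is small enough and $\theta$ is small enough given $\rho$, then in every state*

$$EF'\le F-c_\rho F\,\mathbf 1_{\{F<1\}}+C_\rho\theta^{1.35p_*}.$$

Call a state *$K$-regular* if $R\le K$, $|D|\le K\sigma$ and $q\ge1/K$.

**Proposition 3.** *If $\rho$ is small enough, the following holds for every $K$ and all $\theta$ small enough given $\rho$ and $K$. From every $K$-regular state, the process reaches $\{F\le1/2\}$ within $C_\rho\ln(1/\theta)$ steps with probability at least $\theta^{1.2p_*}$.*

The proofs are in Appendices A.3 and A.4. To enter the trap, the step-size first grows by chance by a factor of about $1/\theta$, which has probability at least about $\theta^{p_*}$. The solution then moves along the valley and is left stranded when the step-size contracts again.

Since $1.2<1.35$, entering is much more likely than leaving. This gives the next result, proved in Appendix A.5.

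**Proposition 4.** *Let $\rho$ be small enough and let $\eta>0$. For all sufficiently small $\theta$, eventually*

$$\min_i\omega^i_t\ge e^{(\rho-\eta)t}\qquad\text{and}\qquad e^{-\eta t}\le\sigma_t\le e^{\eta t}.$$

### 6.3 Divergence and Instability

**Theorem 1.** *Under Assumption 1 there is $\lambda_0$ such that, for every $\lambda\ge\lambda_0$, there is $\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$ and $0<\eta<1/2$, and let $\theta>0$ be small enough given $\lambda$, $\rho$ and $\eta$. Run the algorithm with the constraints (2) and any objective satisfying (3), and fix a point $\bar x$. Let $\mathcal D$ be the event that, for $i=1,2$,*

$$\liminf_{t\to\infty}\frac{\ln\omega^i_t}t\ge(1-\eta)\rho,\qquad\liminf_{t\to\infty}\frac{\ln|\gamma^i_t|}t\ge(1-\eta)\rho,\qquad\limsup_{t\to\infty}\frac{|\ln\sigma_t|}t\le\eta\rho,$$

*and, if $n\ge5$, also $\liminf_t\|X_t-\bar x\|>0$. Then:*

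1. *$\Pr(\mathcal D)>0$ from every initial state.*
2. *For fixed $X_0,\sigma_0,\gamma_0$ and $\hat\omega$, and $\omega_0=L\hat\omega$, we have $\Pr(\mathcal D)\to1$ as $L\to\infty$.*

The rate is nearly the largest possible, since $\omega^i_t\le e^{\rho t}\omega^i_0$ always.

The proof, in Appendix A.6, couples the algorithm with the reduced process. With positive probability, from some time on, $f$ never changes a ranking or a test. Gissler [8] uses a coupling of this kind, also based on Gaussian anti-concentration, to transfer convergence from a quadratic model in unconstrained optimization.

**Corollary 1.** *With the parameters of Theorem 1, the chain $(\Phi_t)$ of the sphere problem in Section 4 has no invariant probability measure. Moreover, with positive probability, $\frac1t\ln\sigma_t$ and $\frac1t\ln\|\gamma_t-\gamma_{\rm opt}\|$ do not have a common limit.*

*Proof.* Start the chain from an invariant probability $\pi$. By Fatou's lemma, $\Pr(\omega^1_t\to\infty)\le\pi(\omega^1>K)$ for every $K$, so this probability is zero. That contradicts part 1 of Theorem 1. The second claim holds on $\mathcal D$ because $\eta<1/2$. ∎

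Thus both the hypothesis and the conclusion of [3, Theorem 3] fail on this problem. Restricting the chain to an invariant subset, such as the lattice on which the penalty factors move, does not restore them.

## 7. DISCUSSION

The stability assumption of [3] does not follow from its assumptions on the problem, even for the sphere with two constraints and strict complementarity. For fixed weights, a large population and a strongly damped penalty update do not give stability on all such problems, whatever the values of $k_2$, $d_\sigma$, $d_\gamma\ge1$ and $k_1<2n$. In this regime, a stability theorem must involve a quantitative measure of the independence of the normals, or the algorithm must change.

The result has limits.

- The angle is chosen after the parameters, so we do not exclude tuning the algorithm to a given problem.
- We have not computed $\lambda_0$ or $\rho_0$, and we report no simulations. We do not know whether the theorem covers $\mu\approx\lambda/2$ and $d_\omega=5$.
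- We treat the Lagrangian (1) analyzed in [3]. Its piecewise practical variant, cumulation and covariance matrix adaptation are not covered.

The largest angle at which stability is lost remains open. So does the question whether $\mathcal D$ has probability one.

## APPENDIX

## A. PROOFS

### A.1 One-Step Estimates

In A.1 and A.2, constants without a subscript $\lambda$ do not depend on $\lambda$.

**Transverse variables.** Put $a_S=a+\sigma\tilde S$. By (5), $\xi^+=a_S-\nu$ and $\nu^+=(1-1/d)\nu+a_S/d$. By (6)–(8),

$$|\xi'-\xi^+|\le C\rho(|\xi|+\sigma|\tilde S|+\theta\sigma|S_2|)\tag{10}$$

in every step. Also $|a|\le2dz$. For small $\rho$, with $\vartheta=1-1/(4d)$, we obtain

$$z'\le\vartheta z+C(|a_S|+\theta\sigma|S_2|)\le C(z+\sigma|\tilde S|+\theta\sigma|S_2|).\tag{11}$$

**The ratio $R$.** Let $N=(|a|+|b|)/\sigma$. Then

$$R'\le C(R/G+1),\qquad R'\le C(1+N+N').\tag{12}$$

The first bound follows from (5)–(7) and (10). The same equations give

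$$a'=a+\xi/d+O(\sigma\|S\|+\rho\sigma R),\qquad b'=b+\theta D/d+O(\sigma\|S\|+\rho\sigma R).$$

Since $|\nu|\le|a|+|\xi|$ and $\theta|\zeta|\le|b|+\theta|D|$, we get $R\le C(N+GN'+\|S\|)$ for small $\rho$. Inserting this in the first bound proves the second.

**Reference ranking.** Rank the samples by $|a/\sigma+\tilde U^j|$, and let $S^\circ$ be the resulting weighted sum. Its component orthogonal to $e_1+\beta\theta e_2$ has law $\mathcal N(0,\|w\|^2I_{n-1})$ and is independent of the remaining component. Moreover,

$$\Pr(S\ne S^\circ)\le C_\lambda(|b|/\sigma+\theta^2)^{1/4}.\tag{13}$$

Indeed, put $x=|b|/\sigma+\theta^2$. Outside an event of probability $C_\lambda\sqrt x$, the last two terms of (4) contribute at most $\sqrt x$ for every sample. By Lemma 2(2), two of the values $\frac12(a/\sigma+\tilde U^j)^2$ are within $2\sqrt x$ of each other with probability at most $C_\lambda x^{1/4}$.

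### A.2 Proof of Proposition 1

**Large slopes.** For every $A$ there is $K_A$ such that

$$N\ge K_A\ \Longrightarrow\ \Pr(G<A)\le\pi_\lambda,\tag{14}$$

where $\pi_\lambda\to0$ as $\lambda\to\infty$ for fixed $A$.

To see this, note that $\varphi$ is convex with Hessian norm at most $2$, and that $y=\nabla\varphi(0)$ satisfies $\|y\|\ge N/3$. Fix $s>2$. With probability tending to one, at least $\mu$ samples lie within distance $1$ of $-sy/\|y\|$. On that event, convexity gives

$$-\|y\|\|S\|\le\varphi(S)\le-(s-1)\|y\|+(s+1)^2.$$

Hence $\|S\|\ge s-2$ when $\|y\|\ge(s+1)^2$, which proves (14).

**Drift of $R$.** If $N_t$ and $N_{t+1}$ are both below $K_A$, then $R_{t+2}\le C_A$ by (12). Otherwise one of the two step-size factors is at least $A$, outside an event of probability $2\pi_\lambda$. Applying the first bound of (12) twice gives

$$E_tR_{t+2}\le C(1/A+\pi_\lambda)R_t+C_A.$$

Choose $A$ large, then $\lambda$ large.

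**Drift of $J=z^{p+\alpha}\sigma^{-\alpha}$.** Choose $\alpha\in(0,1)$ with $\vartheta^pe^{\alpha/d_\sigma}<1$. By (11), for some $\vartheta_1<1$,

$$J'\le\vartheta_1J+C\sigma^p(|a_S|/\sigma+\theta M)^{p+\alpha},\qquad J'\le CJG^{-\alpha}+C\sigma^p.\tag{15}$$

We distinguish three cases, using a large constant $K$ and a small $\delta=\delta(\lambda)$.

*Case 1: $N\ge K$.* The second bound of (15), together with (14), gives $EJ'\le J/3+C\sigma^p$ for large $K$ and $\lambda$. Either $|b|\ge K\sigma/2$, or $|a|\ge K\sigma/2$ and then $\sigma^p\le(4d/K)^{p+\alpha}J$. For large $K$ it follows that $EJ'\le J/2+C|b|^p$.

*Case 2: $N<K$ and $|b|>\delta\sigma$.* The first bound of (15) gives $EJ'\le\vartheta_1J+C_\lambda|b|^p$.

*Case 3: $N<K$ and $|b|\le\delta\sigma$.* Let $T$ be the $\mu$-th smallest of the values $|a/\sigma+\tilde U^j|$, so that $|a/\sigma+\tilde S^\circ|\le T$. Each value exceeds $x\ge0$ with probability at most $e^{-cx}$. Splitting the samples into $\mu$ groups gives

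$$\Pr(T>x)\le\mu e^{-cx\lfloor\lambda/\mu\rfloor}.\tag{16}$$

By (13) and Cauchy–Schwarz, the event $S\ne S^\circ$ contributes arbitrarily little once $\delta$ and $\theta$ are small given $\lambda$. Hence $EJ'\le\vartheta_1J+C\lambda^{-p}\sigma^p$.

In all cases, for some $\vartheta_2<1$,

$$EJ'\le\vartheta_2J+C\lambda^{-p}\sigma^p+C_\lambda|b|^p.\tag{17}$$

**Drift of $\sigma^p$.** Let $\delta_1>0$ be a small constant independent of $\lambda$. By Lemma 2(3), $E\sigma'^p\le\lambda^{o(1)}\sigma^p$. If $z\ge\delta_1\sigma$ or $|b|>\delta\sigma$, this is at most $\lambda^{o(1)}J+C_\lambda|b|^p$.

Otherwise Case 3 applies and $|\tilde S^\circ|\le2d\delta_1+T$. The independence noted in A.1 gives

$$EG(S^\circ)^p\le EG_0^p\cdot Ee^{C(\delta_1+T)}.$$

We have $EG_0^p<1$. Take $\delta_1$ small, then $\lambda$ large, then $\delta$ and $\theta$ small. By (16) and (13), $EG^p\le\vartheta_3$ for a constant $\vartheta_3<1$. So in every state

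$$E\sigma'^p\le\vartheta_3\sigma^p+\lambda^{o(1)}J+C_\lambda|b|^p.$$

Adding $\lambda^{p/4}$ times (17) proves (9) for large $\lambda$. ∎

### A.3 Proof of Proposition 2

From here on, $o(1)$ refers to $\theta\to0$. Let $\mathcal G=\{M\le\theta^{-1/4}\}$, and let $I$ be the indicator of a non-raising step.

Suppose first only that $u\le\theta^{-p/2}$. Then $\sigma\le\theta^{-1/2}|D|$, so $|D^+/D-1|\le\theta^{1/4}$ on $\mathcal G$. For small $\rho$, (7) and (9) give the first inequality below. The second follows from (8) and Markov's inequality for the $p$-th moment.

$$E[u';\mathcal G]\le(1-c_0/2)u+C\theta^p(1+\kappa)^p,\qquad\Pr(I=1)\le C_2u.\tag{18}$$

Now let $F<1$. Then $u\le\theta^{-p/2}$ and $\kappa\le\theta^{-6/7}$, so $\theta(1+\kappa)=o(1)$. On $\mathcal G$, (5)–(7) give

$$\kappa'\le e^{-\rho+5\rho I}\Big((1+o(1))\kappa+1+C\frac{z+\sigma M}{|D|}\Big).$$

Consequently

$$\kappa'^r\le e^{-r\rho/2+5r\rho I}\kappa^r+C_\rho\big(1+(1+M)^ru^{r/p}\big).$$

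By (15), also $u'\le Ce^{CM}u$ on $\mathcal G$.

Take $\rho$ so small that $e^{5r\rho}\le2$ and $e^{5r\rho}(1-c_0/2)\le1-c_0/4$, and set $C_1=8C_2/c_0$. By (18),

$$E[e^{5r\rho I}(1+C_1u');\mathcal G]\le1+2C_2u+C_1(1-c_0/4)u+o(1)=1+C_1u+o(1).$$

Since $u^{r/p}\le\theta^{-7p/8}$, it follows that

$$E[\kappa'^r(1+C_1u');\mathcal G]\le e^{-r\rho/4}\kappa^r(1+C_1u)+C_\rho(1+\theta^{-7p/8}u).$$

Add $\theta^{-p}$ times the first inequality of (18). The term $C_\rho\theta^{-7p/8}u$ is absorbed by the contraction of $\theta^{-p}u$. Because $r>p$, the term $C(1+\kappa)^p$ is absorbed, up to a constant, by the contraction of $\kappa^r$. Hence

$$E[Q';\mathcal G]\le(1-c_\rho)Q+C_\rho.$$

Finally, $F'\le1$, $\Pr(\mathcal G^c)=o(\theta^{3p/2})$ and $3p/2=1.35p_*$. This proves the claim when $F<1$. When $F=1$ it is trivial. ∎

### A.4 Proof of Proposition 3

Let $\ell=\ln(1/\theta)$. We choose constants in this order: $\tau$ small, $\delta$ much smaller than $\tau$, $\Lambda$ large, $\varepsilon$ small, and $\rho\le\min(\varepsilon,\delta)$. None depends on $K$.

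Write $x\lesssim y$ if $x\le\theta^{-C\varepsilon}y$ for all small $\theta$, with $C$ independent of $\Lambda,\varepsilon,\rho$ and $K$. This notation absorbs constants and powers of $\ell$. We will force $O(\Lambda\varepsilon\ell)$ steps in total, and we take $\varepsilon$ so small that this number is at most $\ell$.

**Growth bounds.** When $M\le\ell$, (5)–(7) and (10) give

$$|\xi'|\le(1+C\rho)|\xi|+C\sigma\ell,\quad|\nu'|\le e^{4\rho}(|\nu|+|\xi^+|),\quad|\zeta'|\le e^{4\rho}(|\zeta|+|D^+|+|\nu^+|).$$

Consider a window of at most $C\ell$ such steps. Mark its initial values by the index $0$, and let $\bar\sigma$ be the largest step-size so far in the window. Iterating,

$$z\lesssim z_0+\bar\sigma,\quad|x_2-x_{2,0}|\lesssim\bar\sigma,\quad|\zeta|\lesssim|\zeta_0|+\theta|x_{2,0}|+z_0+\bar\sigma,\quad q\gtrsim q_0.\tag{19}$$

The reduced process is invariant under a common scaling of $(X,\sigma,\gamma)$, so we start with $\sigma=1$. Regularity gives $z\lesssim1$, $|\zeta|+|x_2|\lesssim1/\theta$ and $q\gtrsim1$.

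A *large step* forces $S$ within distance $1$ of $se_3$. By (11), we can fix $s$ so that such a step has $G\ge2$ and $z'/\sigma'\le\frac\tau{8d}(z/\sigma+1)$.

**Stage 1: the step-size grows.** Force $m=\lceil C_3\varepsilon\ell\rceil$ large steps, with $C_3$ a large constant. Then run $T_1=\lceil\ell/c_*\rceil$ further steps, where $c_*=E[G_0^{p_*}\ln G_0]>0$.

In each of these steps, let $G_{0,t}$ be $G$ evaluated at the component of $S^\circ$ orthogonal to $e_1+\beta\theta e_2$. Given the past, it has the law of $G_0$. If $S=S^\circ$, then $G\ge G_{0,t}$.

As in the proof of Cramér's theorem [6], change the measure by the density $\prod_tG_{0,t}^{p_*}$. Under the new measure, the $\ln G_{0,t}$ are i.i.d. with mean $c_*$ and finite variance. A one-step event of conditional probability $\pi$ now has conditional probability at most $C\sqrt\pi$. So with probability $1-o(1)$, all partial sums of $\ln G_{0,t}-c_*$ lie in $[-\varepsilon\ell,\varepsilon\ell]$, and $M\le\ell$ throughout.

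As long as these bounds hold and $S=S^\circ$, we have $\sigma\ge\theta^{2\varepsilon}\bar\sigma$. By (19), $|b|\lesssim1+\theta\bar\sigma$, and so $|b|/\sigma\lesssim2^{-m}+\theta$. For large $C_3$ this gives $|b|/\sigma\le\theta^\varepsilon$. By (13), a first step with $S\ne S^\circ$ occurs with probability $O(\ell\theta^{\varepsilon/8})=o(1)$.

All these requirements therefore hold together with probability at least $1/2$ under the new measure. On that event the density is $\lesssim\theta^{-p_*}$, so its original probability is $\gtrsim\theta^{p_*}$. At the end, $\sigma\gtrsim1/\theta$, and by (19), $z+|\zeta|+|x_2|\lesssim\sigma$.

Now force $O(\varepsilon\ell)$ large steps until $|\xi|,|\nu|\le\tau\sigma$. Call the resulting step-size $\Sigma$. We still have $|\zeta|+|x_2|\lesssim\Sigma$.

**Stage 2: $x_2$ grows while $\zeta$ does not.** Each step forces $S$ within $\delta$ of a vector $(v_1,v_2,0,\dots,0)$. We choose $v_1$ to meet a target for $\xi^+/\sigma$, and then $v_2>0$ to meet a target for $G$. All targets will have $|v_1|\le5\tau$ and $|G-1|\le3\tau$. For small $\tau$ they are attainable with $v_2\ge s_0/2$, and they are met up to $O(\delta)$. Every such step increases $x_2$ by at least $s_0\sigma/4$.

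First use the targets $\xi^+/\sigma=\tau$ and $G=1$. Then $\nu/\sigma$ increases by $\tau/d+O(\delta)$ per step. After boundedly many steps the state lies in

$$\mathcal C=\{|\xi|\le3\tau\sigma,\ |\nu-\sigma|\le\tau\sigma\}.$$

In $\mathcal C$, given a sign $\varsigma$, choose a target $y\in\{\varsigma\tau,2\varsigma\tau\}$ for $\xi^+/\sigma$ at distance at least $\tau/2$ from $\xi/\sigma$. Use the target $\nu/\sigma+y/d$ for $G$. The next state is again in $\mathcal C$, and

$$\tau/(2d)\le\varsigma\ln(\nu'/\nu)\le3\tau.$$

If $\theta|x_2|+|b|\le\delta\sigma$, this step is raising. Indeed, $|g_i(X')|\le3\tau\sigma$ for both $i$, while (4) gives $|\varphi(S)|\ge\tau/4$. So test (a) holds for both constraints once $\tau<k_1/(36n)$.

Take $\varsigma=+1$ until $\nu\ge\theta^{-\Lambda\varepsilon}\Sigma$, and then $\varsigma=-1$ until $\nu\le\Sigma$. This takes $O(\Lambda\varepsilon\ell)$ steps. Throughout, $\sigma\ge c\Sigma$ and $|x_2|\lesssim\theta^{-\Lambda\varepsilon}\Sigma$. A raising step satisfies $|\zeta'|\le|\zeta|+\theta|x_2'|$. By induction, $|\zeta|\lesssim\Sigma$, $\theta|x_2|+|b|=o(\sigma)$, and all these steps are raising. For large $\Lambda$ we end with

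$$V\le C\Sigma^p,\qquad|\zeta|\lesssim\Sigma,\qquad c\,\theta^{-\Lambda\varepsilon}\Sigma\le x_2\lesssim\theta^{-\Lambda\varepsilon}\Sigma.$$

**Stage 3: the step-size contracts.** Run $\lceil p\ell/c_0\rceil$ free steps. Declare failure if $V>\theta^{-\varepsilon}\Sigma^p$ or $M>\ell$. Before failure, (19) shows that $x_2$ moves by $\lesssim\Sigma$ and that $|\zeta|\lesssim\Sigma$. Hence $|b|\lesssim\theta\Sigma$.

By (9) and optional stopping, failure has probability $o(1)$. Iterating (9) and applying Markov's inequality, we end with $V\lesssim(\theta\Sigma)^p$ with probability $1-o(1)$. Since still $q\gtrsim1$, we also have $|D|\gtrsim\theta^{1-\Lambda\varepsilon}\Sigma$. For large $\Lambda$, therefore,

$$u\le\theta^{p\varepsilon},\qquad\theta\kappa\le\theta^\varepsilon.$$

**Stage 4: $\kappa$ contracts.** Run $\lceil2\ell/\rho\rceil$ free steps. Declare failure at a non-raising step, or if $u>1$ or $M>\ell$. Before failure, $|D^+/D-1|\le\theta\ell$ and $\kappa'\le e^{-\rho/2}\kappa+1$. So $\theta(1+\kappa)\le2\theta^\varepsilon$.

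By the first inequality of (18), the expectation of $u$ along raising steps with $M\le\ell$, up to the first time that $u>1$, stays below $C\theta^{p\varepsilon}$. By Markov's inequality and the second inequality of (18), failure has probability $O(\ell\theta^{p\varepsilon}/\rho)+o(1)=o(1)$. Without failure we end with $u\le1$ and $\kappa\le C_\rho$. Then $Q\le\theta^{-p}+C_\rho$, so $F\le1/2$.

**Total probability.** By Lemma 2(1), each forced step has probability at least a constant independent of $\Lambda$, $\varepsilon$ and $\rho$. The four stages thus succeed with probability at least $\theta^{p_*+C\Lambda\varepsilon}$. This is at least $\theta^{1.2p_*}$ for small $\varepsilon$. ∎

### A.5 Proof of Proposition 4

**Step 1: $R$ is rarely large.** By Proposition 1 and (12), $ER_t\le C(1+R_0)$, so $R_t\le t^2$ eventually. Lemma 1, applied to $\sqrt{R_t}$ with $j=2$, gives $\langle\sqrt{R_t}\rangle\le C$. Hence

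$$\operatorname{fr}(R>K)\le C/\sqrt K.\tag{20}$$

**Step 2: very unequal penalty factors.** We claim that for small $q_0$, uniformly in $\theta$,

$$\operatorname{fr}(R\le K,\ |D|\le K\sigma,\ q<q_0)\le C_Kq_0^{1/4}.\tag{21}$$

Suppose that $q$ is small and, by symmetry, that $\omega^1>\omega^2$. Then $\omega^2\le qW/2$, and $q$ can decrease only if $\omega^2$ decreases. In that case both tests fail for $i=2$, which implies

$$|\varphi(S)|\le CqM^2.\tag{22}$$

By Lemma 2(2), splitting on whether $M^2\le q^{-1/2}$, this has probability at most $Cq^{1/4}$.

If also $R\le K$ and $|D|\le K\sigma$, then $N\le K$ and $|g_1(X)|\le2K\sigma$. Force $S$ within distance $1$ of $se_1$. As $s\to\infty$, both $g_1(X')$ and $g_1(X')-g_1(X)$ are asymptotic to $s\sigma$, and $\varphi(S)$ is asymptotic to $s^2/2$. Take $s=s(K)$ large. Since $k_1<2n$ and $q$ is small, both tests fail for $i=1$. Also (22) fails, so $\omega^2$ increases. Thus $\ln q$ increases by at least $\rho$ with probability at least $c_K$.

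The variable $\psi=\min(\ln q,\ln(2q_0))$ is nonpositive and has increments at most $5\rho$ in modulus. It can decrease only when $q\le4q_0$. Hence

$$E\psi'-\psi\ge\rho c_K\mathbf 1_{\{R\le K,\,|D|\le K\sigma,\,q<q_0\}}-C\rho q_0^{1/4}.$$

Lemma 1 applied to $-\psi$ proves (21).

**Step 3: $|D|/\sigma$ is usually large.** Proposition 2 and Lemma 1 give $\langle F\mathbf 1_{\{F<1\}}\rangle\le C_\rho\theta^{3p/2}$. If $F<1$ and $|D|\le K\sigma$, then $F\ge\theta^{p/2}K^{-p}$. So

$$\operatorname{fr}(F<1,\ |D|\le K\sigma)\le C_\rho K^p\theta^p.\tag{23}$$

Let $j=\lceil C_\rho\ell\rceil$ be the time bound of Proposition 3. By Proposition 2, $F_t-C_\rho\theta^{1.35p_*}t$ is a supermartingale. Stopping at the first entrance into $\{F\le1/2\}$ gives

$$E_tF_{t+j}\le F_t+C_\rho j\theta^{1.35p_*}-\tfrac12\theta^{1.2p_*}\mathbf 1_{\{F_t=1,\ \text{the state is }K\text{-regular}\}}.$$

By Lemma 1,

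$$\operatorname{fr}(F=1,\ K\text{-regular})\le C_\rho\ell\theta^{0.15p_*}.\tag{24}$$

Now fix $K$ and $\eta'>0$. Choose $K'\ge K$ so that (20) at level $K'$ is small. Then choose $q_0$ so that (21) at level $K'$ is small. Finally apply (23) and (24) at level $\max(K',1/q_0)$. For small $\theta$ this yields

$$\operatorname{fr}(|D|\le K\sigma)\le\eta'.\tag{25}$$

**Step 4: growth rates.** If $R\le K$ and $|D|>K^2\sigma$, with $K$ large, then by (8) a non-raising step requires $M\ge cK^2$. By (20), (25) and Lemma 1, the frequency of non-raising steps can be made arbitrarily small by taking $\theta$ small. This gives the bound on $\omega_t$. Since $q$ changes only in non-raising steps, it also gives $q_t\ge e^{-\eta t/3}$ eventually.

Put $H=\sigma+\theta|x_2|$. We have $H\le CH'$ and $|H'-H|\le\sigma(1+G+M)$. Thus $|\ln(H'/H)|$ is always at most $C(1+M)$, and it is at most $C(1+G+M)/K$ when $|D|>K\sigma$. By (25) and Lemma 1, for small $\theta$, eventually $|\ln H_t|\le\eta t/3$. Finally,

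$$\sigma\le H\le\sigma\big(1+R/(\theta q)\big).$$

The bounds on $R_t$ and $q_t$ now give the claim for $\sigma_t$. ∎

### A.6 Proof of Theorem 1

Apply Proposition 4 with $\eta_1=\eta\rho/8$, and fix $\theta$. Constants may now depend on $\theta$, $\rho$ and $f$. Let hats mark the factors and the Lagrangian of a reduced process started in a compact set $\mathcal K$.

**The reduced process satisfies $\mathcal D$ almost surely.** Given the past, $\hat\gamma^i_{t+1}$ is an affine function of $S$ whose gradient has norm at least $\hat\omega^i_t\sigma_t/d$. Apply Lemma 2(2) to its square. By Borel–Cantelli, eventually $|\hat\gamma^i_{t+1}|\ge\hat\omega^i_t\sigma_t/t^2$. Together with Proposition 4, this gives the three rates.

The ranking depends only on the first two coordinates of the samples. So the vector $X_t^\perp$ of the remaining coordinates has centered isotropic Gaussian increments, given the past. If $n\ge5$, the function $\|\cdot\|^{-1}$ is superharmonic on $\mathbb R^{n-2}$. Hence $\|X_t^\perp-\bar x^\perp\|^{-1}$, for $t\ge1$, is a nonnegative supermartingale, and it is almost surely bounded.

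**Coupling.** Run the algorithm with objective $f$ from $(X_0,\sigma_0,L\hat\gamma_0,L\hat\omega_0)$, using the same samples. As long as all rankings and tests agree, its state is $(X_t,\sigma_t,L\hat\gamma_t,L\hat\omega_t)$ and $h=L\hat h+f$.

For the reduced process at iteration $t$, let $m_t$ be the smallest modulus among the following numbers:

- the differences of $\hat h$ between two distinct candidate solutions;
- $\hat\omega^i_tg_i(X_{t+1})^2\pm k_1(\hat h(X_{t+1})-\hat h(X_t))/n$, for $i=1,2$.

Each is a quadratic polynomial in one sample, given the others, or in $S$. Each has a directional second derivative of modulus at least $c\,\sigma_t^2\min_i\hat\omega^i_t$. For the first kind, use the direction $e_1$. For the second, use the direction in the $(e_1,e_2)$-plane orthogonal to $\nabla g_i$. By Lemma 2(2), for every $x>0$, with probability at least $1-C\sqrt x$,

$$m_t>x\,(t+1)^{-4}\sigma_t^2\min_i\hat\omega^i_t\qquad\text{for all }t.$$

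For fixed $x$, the right side is eventually at least $e^{(\rho-4\eta_1)t}$.

Let $f_t$ be the largest value of $|f|$ at $X_t$, $X_{t+1}$ and the candidate solutions. Eventually $M\le t$, so (3) and Proposition 4 give $f_t\le e^{3\eta_1t}$ eventually. For each fixed $t$, the variables $f_t$, $1/\sigma_t$ and $1/\hat\omega^i_t$ are tight over $\mathcal K$. Since $7\eta_1<\rho$, the variable $\sup_tf_t/m_t$ is finite almost surely and tight over $\mathcal K$.

If $L>C\sup_tf_t/m_t$, adding $f$ changes no ranking and no test, and the two processes agree forever. Therefore

$$\Pr(\mathcal D)\to1\quad\text{as }L\to\infty,\ \text{uniformly over }\mathcal K.\tag{26}$$

Part 2 follows by taking $\hat\gamma_0=\gamma_0/L$.

**Part 1.** After one iteration, almost surely $g_1(X)\ne0$ and $g_2(X)\ne0$. Fix such a state $(X,\sigma,\gamma,\omega)$. For $t=1,\dots,T$, force $S$ within $\delta2^{-t}$ of $(-1)^ts_0e_3$. This event has positive probability for every $T$.

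On it, $|\ln G|\le C\delta2^{-t}$ at step $t$. For small $\delta$, the step-sizes thus stay in $[\sigma/2,2\sigma]$ and have bounded total variation, so the alternating steps keep $X_t$ bounded. Each $g_i$ has total variation at most $C\delta\sigma$. Hence, for $\delta$ small independently of $T$, test (b) holds for both constraints at every step.

It follows that $\omega_T=e^{\rho T}\omega$ and that $e^{-\rho T}\gamma_T$ is bounded. The state at time $T$ therefore has the form $(X_T,\sigma_T,L\hat\gamma,L\hat\omega)$ with $L=e^{\rho T}$, where $(X_T,\sigma_T,\hat\gamma,\hat\omega)$ lies in a compact set independent of $T$. For large $T$, (26) and the Markov property give $\Pr(\mathcal D)>0$. ∎
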